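\documentclass[prl,twocolumn,floatfix]{revtex4}

\usepackage{amsmath}
\usepackage{amsfonts}

\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Erasure by overdamped diffusion: The price of a finite barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider an overdamped Brownian particle driven by a potential of
arbitrary shape and duration, with values between $0$ and $V$ (in
units of $kT$). We show that the entropy production is at least
$D(\rho\|q)/\sinh^2(V/4)$, where $\rho$ is the final density, $q$ is
that of a comparison process with no applied force, and $D$ is the
relative entropy. The prefactor is optimal. For a symmetric
one-dimensional memory with a fixed bottleneck, in the limit where the
bottleneck is tight, we obtain the exact minimal work to erase a bit
with vanishing error, $\ln 2+\ln(1+e^{-V})/\sinh^2(V/4)$, and the exact
maximal work of a Szilard engine,
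$\ln 2-\ln(1+e^{-V})/\cosh^2(V/4)$. In a uniform one-dimensional box,
every $V>0$ still allows an arbitrarily small error at bounded work.
The minimal work then exceeds $\ln 2$ by an amount of order $e^{-V}$
for large $V$, and behaves as $16\ln 2/V^2$ for small $V$.
\end{abstract}

\maketitle

Landauer's $kT\ln 2$ has been the benchmark for the cost of erasing a
bit for more than sixty years~\cite{landauer}. In this letter we find
what takes its place for a Brownian memory when the barriers that the
external agent can raise have a finite height.

Kawai, Parrondo and Van den Broeck~\cite{kpv} bounded the dissipated
work from below by the relative entropy between the coarse grained
densities of a process and of its time reverse. From a Brownian
particle and a partition into two cells they recovered Landauer's
principle. They noted that in their protocol a barrier of height $V$
leaves an error of about $e^{-V/kT}$, and that the bit leaks away when
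the protocol is too slow. Their bound itself does not involve $V$. Can
another protocol of the same height make the error arbitrarily small,
and at what cost? The corrections to Landauer's principle for a finite
duration~\cite{aurell,finitetime} or a finite bath~\cite{reeb} do not
answer this question, because they vanish when time and bath are
unlimited. The answer again comes from a relative entropy. The idea is
to compare the process with a ``shadow'' in which the potential
modulates the noise and exerts no force. In units where $k=T=1$, our
central result is
\begin{equation}
\Sigma\;\geq\;\frac{D(\rho_\tau\|q_\tau)}{\sinh^2(V/4)} .
\label{eq:main}
\end{equation}
Here $\Sigma$ is the entropy production of an overdamped particle
driven by a potential with values in $[0,V]$, $\rho_\tau$ and $q_\tau$
are the final densities of the particle and of its shadow, and
$D(\rho\|q)=\int\rho\ln(\rho/q)\,\dd x$. The duration $\tau$ does not
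enter the prefactor.

The setting is as follows. The particle moves in a bounded, smooth,
connected container of unit volume, in any dimension, with reflecting
walls and a smooth time-independent mobility $M(x)>0$. A protocol is a
potential $U(x,t)$ with $0\leq U\leq V$, smooth apart from finitely
many instantaneous quenches, which starts and ends at $U=0$. It uses no
feedback. Its gradient, speed and duration are unrestricted. The
density obeys
\begin{equation}
\partial_t\rho=-\nabla\!\cdot J,\quad J=-M\rho\nabla\mu,\quad
\mu=U+\ln\rho ,
\label{eq:fp}
\end{equation}
and $\Sigma=\int_0^\tau\sigma\,\dd t$, with
$\sigma=\int M\rho|\nabla\mu|^2\dd x$. Differentiating
$\int\rho\mu\,\dd x$ in time gives the usual balance for the average
work~\cite{esposito},
\begin{equation}
\langle W\rangle=\Sigma+D(\rho_\tau\|1)-D(\rho_0\|1).
\label{eq:work}
\end{equation}

By a memory we mean the interval $[-\frac12,\frac12]$ with an even
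mobility, divided into the cells $\chi_L=\{x<0\}$ and
$\chi_R=\{x\geq0\}$. Let $W_{er}(\epsilon)$ be the infimum of
$\langle W\rangle$ over all protocols that start from $\rho_0=1$ and
leave probability at most $\epsilon$ in $\chi_L$. Let $W_{Sz}$ be the
supremum of the extracted work $-\langle W\rangle$ when
$\rho_0=\rho_R$, the density equal to $2$ on $\chi_R$ and $0$ on
$\chi_L$. This is the Szilard engine after its measurement. We write
$d(p\|p')$ for the relative entropy of $(p,1-p)$ versus $(p',1-p')$.
The two-cell bounds of Ref.~\cite{kpv} then read
$W_{er}(\epsilon)\geq d(\epsilon\|\frac12)$, for
$\epsilon\leq\frac12$, and $W_{Sz}\leq\ln2$.

We treat two kinds of memory. In the first, the cells are joined by a
bottleneck. Choose the unit of time so that $\int\dd x/M=1$. The
\emph{tight limit} is any sequence of memories along which the measure
$\dd x/M$ converges weakly to a point mass at $x=0$. It describes a thin
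porous partition. It also describes a fixed symmetric double well
$U_0(y)$ between hard walls, with a high central barrier, since a
coordinate with $\dd x\propto e^{-U_0}\dd y$ removes $U_0$ and gives
$\dd x/M\propto e^{U_0}\dd y$. Put $\epsilon_V=1/(1+e^V)$. We prove
that in the tight limit, for every $V>0$ and
$0<\epsilon<\epsilon_V$,
\begin{subequations}
\label{eq:tight}
\begin{eqnarray}
W_{er}(\epsilon)&\to& d(\epsilon\|\tfrac12)
+\frac{d(\epsilon\|\epsilon_V)}{\sinh^2(V/4)} ,
\label{eq:erase}\\
W_{Sz}&\to&\ln2-\frac{\ln(1+e^{-V})}{\cosh^2(V/4)} .
\label{eq:szilard}
\end{eqnarray}
\end{subequations}
As $\epsilon\to0$, the r.h.s.\ of Eq.~(\ref{eq:erase}) tends to
$\ln2+\ln(1+e^{-V})/\sinh^2(V/4)$. At $V=1$ this is $5.60$, eight times
Landauer's value.

The second kind of memory is the uniform box, $M=1$, in which the
bounded potential supplies the only barrier, as it does in
Ref.~\cite{kpv}. Here we prove that
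$W_{er}(0)\equiv\lim_{\epsilon\to0}W_{er}(\epsilon)$ satisfies
\begin{subequations}
\label{eq:box}
\begin{gather}
\frac{e^{-V}}{5}\;\leq\; W_{er}(0)-\ln2\;\leq\;
\frac{10}{\sinh^2(V/2)} ,
\label{eq:box1}\\
\lim_{V\to0}V^2\,W_{er}(0)=16\ln2 .
\label{eq:box2}
\end{gather}
\end{subequations}
The first line holds for all $V>0$. Together, the two lines show that
the excess over $\ln2$ lies within constant factors of
$1/\sinh^2(V/2)$ at every height.

We start with the derivation of Eq.~(\ref{eq:main}). Put
$\alpha=e^{U-V/2}$ and define the shadow by
\begin{equation}
\partial_t q=\nabla\!\cdot[M\nabla(\alpha q)],\qquad q_0=\rho_0 ,
\label{eq:shadow}
\end{equation}
with no flux through the walls. This is the undriven motion, run on a
clock of local rate $\alpha$. It has the same instantaneous equilibrium
$e^{-U}$ as the true process. With $h=\ln(\rho/q)$, the current
velocities of $\rho$ and $q$ are $v=-M\nabla\mu$ and
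$v_q=-M\alpha\nabla(\mu-h)$. An integration by parts gives
\begin{eqnarray}
\frac{\dd}{\dd t}D(\rho\|q)&=&\int\rho\,(v-v_q)\cdot\nabla h\,\dd x
\label{eq:rate}\\
&=&\int M\rho\left[(\alpha-1)\nabla\mu\cdot\nabla h
-\alpha|\nabla h|^2\right]\dd x .\nonumber
\end{eqnarray}
The bracket is at most $|\nabla\mu|^2(\alpha-1)^2/4\alpha$. Since
$e^{-V/2}\leq\alpha\leq e^{V/2}$, we have
$(\alpha-1)^2/4\alpha\leq\sinh^2(V/4)$. Integration over time yields
Eq.~(\ref{eq:main}).

There is a companion inequality. Let $\widetilde q$ be the shadow of
the time-reversed protocol, started from the uniform density and
labeled by the forward time, so that $\widetilde q_\tau=1$. It obeys
the equation in (\ref{eq:shadow}) with $\alpha$ replaced by $-\alpha$.
Making the same replacement in Eq.~(\ref{eq:rate}) and using
$(\alpha+1)^2/4\alpha\leq\cosh^2(V/4)$, we find
$\dd D(\rho\|\widetilde q)/\dd t\geq-\cosh^2(V/4)\,\sigma$. Hence
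$D(\rho_0\|\widetilde q_0)\leq D(\rho_\tau\|1)+\cosh^2(V/4)\,\Sigma$,
and Eq.~(\ref{eq:work}) implies
\begin{equation}
\langle W\rangle+D(\rho_0\|1)\;\geq\;
\frac{D(\rho_0\|\widetilde q_0)}{\cosh^2(V/4)} .
\label{eq:companion}
\end{equation}

Three comments are in order. First, the differentiation in
Eq.~(\ref{eq:rate}) is a known way to compare two Fokker-Planck
equations~\cite{brs}, and dissipation is known to limit the response to
changes of the kinetics~\cite{response}. What matters here is the
choice $\alpha\propto e^U$, which removes the protocol from the
conductance $Me^{-U}$. The shadow thus has variable wells and fixed
barriers, the situation of the no-pumping theorem~\cite{nopump}, and
Eq.~(\ref{eq:main}) charges for any departure from such a process.
Second, restrictions on the available Hamiltonians have been studied
before~\cite{wilming,kolchinsky}. In particular, when every contact
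with the bath thermalizes the system, the work lost is a relative
entropy to an accessible Gibbs state~\cite{wilming}. For our engine
that model gives the loss $\ln(1+e^{-V})$. Equation~(\ref{eq:szilard})
shows that diffusion does better, by exactly the factor $\cosh^2(V/4)$.

Third, the shadow depends on the protocol, but its ability to store a
bit is limited uniformly. Let $u$ be any Neumann eigenfunction,
$\nabla\cdot(M\nabla u)=-\lambda u$, with $\lambda>0$ and $|u|\leq1$.
Put $\bar u=\int qu\,\dd x$. Bounding $\alpha$ from below where $u>0$
and from above where $u<0$, we obtain
\[
\frac{\dd\bar u}{\dd t}=-\lambda\int\alpha qu\,\dd x
\leq-\lambda\left[\bar u\cosh\frac V2-\sinh\frac V2\right].
\]
The same holds for $-u$. A shadow that starts from the uniform density
therefore satisfies, at all times,
\begin{equation}
|\bar u|\leq\tanh(V/2).
\label{eq:mode}
\end{equation}
Now read the bit with a detector that answers ``left'' with probability
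$[1-u(x)]/2$. By Eq.~(\ref{eq:mode}), the shadow gives this answer with
probability at least $\epsilon_V$. Suppose that $\rho_0=1$ and that
$\rho_\tau$ gives it with probability $\epsilon'\leq\epsilon_V$. The
reading cannot increase a relative entropy~\cite{cover}, so
Eqs.~(\ref{eq:main}) and (\ref{eq:work}) imply, in any container,
\begin{equation}
\langle W\rangle\;\geq\; d(\epsilon'\|\tfrac12)
+\frac{d(\epsilon'\|\epsilon_V)}{\sinh^2(V/4)} .
\label{eq:soft}
\end{equation}

In the tight limit, the detector built on the slowest mode becomes the
partition into $\chi_L$ and $\chi_R$. To see this, introduce
\begin{equation}
Y(x)=\int_{-1/2}^x\frac{\cos\pi y}{M(y)}\,\dd y ,
\label{eq:Y}
\end{equation}
which lies in $[0,1]$ and tends to $0$ for $x<0$ and to $1$ for $x>0$.
Its variance tends to $\frac14$, while $\int MY'^2\dd x\leq1$. By the
Rayleigh principle the lowest nonzero eigenvalue obeys
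$\lambda\leq4+o(1)$. Its eigenfunction is odd and increasing, and we
normalize it by $u(\frac12)=1$. The eigenvalue equation gives
$Mu'\leq\lambda$, so that
$1-u(x)\leq\lambda\int_x^{1/2}\dd y/M\to0$ for $x>0$. Thus
$\psi=|u-\mathrm{sgn}\,x|$ is bounded and tends to zero. For every
$\kappa>0$, the variational formula for the relative entropy gives
\[
\kappa\int\rho_\tau\psi\,\dd x\leq D(\rho_\tau\|1)
+\ln\int e^{\kappa\psi}\dd x\leq\langle W\rangle+o(1).
\]
Along any sequence of erasures with bounded work and error at most
$\epsilon$, it follows that $\epsilon'\leq\epsilon+o(1)$. Then
Eq.~(\ref{eq:soft}) is the lower bound required for
Eq.~(\ref{eq:erase}). For the engine, the same detector gives
$D(\rho_R\|\widetilde q_0)\geq d(0\|\epsilon_V)-o(1)$. Since
$d(0\|\epsilon_V)=\ln(1+e^{-V})$, Eq.~(\ref{eq:companion}) is the upper
bound required for Eq.~(\ref{eq:szilard}).

We now construct protocols that reach these bounds. In one dimension
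one may prescribe the density and read off the potential, as is done in
optimal transport~\cite{aurell}. If $\rho>0$ and $J$ obey the
continuity equation, with $J=0$ at the walls, then Eq.~(\ref{eq:fp})
holds for
\begin{equation}
U=\mu-\ln\rho,\qquad \mu'=-J/(M\rho).
\label{eq:inverse}
\end{equation}
We have only to keep $U$ in $[0,V]$. Write $E=e^V$, and call a smooth
density \emph{static} if $\max\rho<E\min\rho$. A static density can be
reached from the uniform one, or returned to it, with arbitrarily small
$\Sigma$. Indeed, for a linear interpolation of long duration $t_q$,
both $\mu'$ and $\Sigma$ are $O(1/t_q)$, and a suitable integration
constant puts $U$ in $[0,V]$. This attains Landauer's bound for
$\epsilon_V<\epsilon\leq\frac12$.

To go below $\epsilon_V$ we use a traveling potential~\cite{reimann} of
short wavelength. Call smooth functions $(\rho,J,z)$ on
$[-\frac12,\frac12]\times[0,\tau]$ a \emph{plan} if
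\[
\partial_t\rho+J'=0,\qquad 0<z/E<\rho<z ,
\]
and $J=z'=0$ at the walls. They will play the roles of the locally
averaged density, the locally averaged current, and $e^\mu$. The cost
of the plan is
\begin{equation}
\mathcal C=\iint\frac{\dd x\,\dd t}{(E-1)M}
\left[\frac{(EJ+Mz')^2}{E\rho-z}+\frac{(J+Mz')^2}{z-\rho}\right].
\label{eq:cost}
\end{equation}
We claim that every plan can be realized, in the following sense. There
are solutions of Eq.~(\ref{eq:fp}) with $0\leq U\leq V$ whose entropy
production is arbitrarily close to $\mathcal C$, and whose initial and
final densities are smooth and uniformly as close as we wish to those
of the plan.

To prove the claim, define $\theta(x,t)\in(0,1)$ by
$\rho=\theta z+(1-\theta)z/E$. Let $\rho+g(x,t,y)$ be the function of
period one in $y$ that equals $z$ for $0\leq y<\theta$ and $z/E$ for
$\theta\leq y<1$. Mollify $g$ in $y$ on a small scale $\eta$ and
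multiply it by $1-\eta$. Now $g$ is smooth, has zero mean in $y$, and
satisfies $z/E<\rho+g<z$. Denote averages over $y$ by a bar. The
harmonic mean $\rho_h=1/\overline{(\rho+g)^{-1}}$ is smaller than
$\rho$, so we can define the wave speed
$c=(J+M\rho_hz'/z)/(\rho-\rho_h)$. It vanishes at the walls, and it is
chosen so that
\begin{equation}
\overline{\left(\frac{J+cg}{\rho+g}\right)}
=c+\frac{J-c\rho}{\rho_h}=-\frac{Mz'}{z} .
\label{eq:speed}
\end{equation}
Let $\phi$ solve $\partial_t\phi+c\phi'=0$ with
$\phi(x,0)=x+\frac12$. Then $\phi'>0$, and $\phi$ stays equal to $0$
and $1$ at the two walls. For a large integer $n$, set
\begin{gather*}
\xi=\frac{1}{n\phi'}\int_0^{n\phi}g(x,t,y)\,\dd y ,\\
\rho_n=\rho+\xi',\qquad J_n=J-\partial_t\xi .
\end{gather*}
The pair $(\rho_n,J_n)$ obeys the continuity equation exactly, and
$\xi$ vanishes at the walls. Moreover $\rho_n=\rho+g+O(1/n)$ and
$J_n=J+cg+O(1/n)$, with $g$ evaluated at $y=n\phi$. Insert this pair in
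Eq.~(\ref{eq:inverse}), taking $\mu=\ln z$ at the left wall. The
oscillating part of $\mu'$ integrates to $O(1/n)$, as one sees by
parts. By Eq.~(\ref{eq:speed}), therefore, $\mu=\ln z+O(1/n)$ and
\[
U=\ln\frac{z}{\rho+g}+O(1/n),
\]
which lies in $(0,V)$ for large $n$.

As $n\to\infty$, the entropy production tends to the integral of
$M^{-1}\overline{(J+cg)^2/(\rho+g)}$. As $\eta\to0$, the average in
this expression becomes $J_1^2/\rho_1+J_2^2/\rho_2$, where $\rho_i$ and
$J_i$ are the contributions of the two parts of the period to $\rho$
and $J$. They satisfy $\rho_1+\rho_2=\rho$ and $\rho_1+E\rho_2=z$, as
well as $J_1+J_2=J$ and, by Eq.~(\ref{eq:speed}), $J_1+EJ_2=-Mz'$.
Solving these four equations gives Eq.~(\ref{eq:cost}).

It remains to remove the ripples from the end states, which we do at
fixed $\eta$. At time $\tau$, freeze $z$, $g$ and $\xi$, and multiply
$\xi$ by a factor $\zeta$ that falls linearly from $1$ to $0$ in a
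short time $t_s$. During this stage take $J=-M\rho_hz'/z$, where
$\rho_h$ is now the harmonic mean of $\rho_\tau+\zeta g$, and continue
$\rho$ by the continuity equation. Then $\rho=\rho_\tau+O(t_s)$ and
$J_n=J+O(1/nt_s)$. Equation~(\ref{eq:speed}) holds for $\zeta g$, with
$c=0$, up to an error $O(t_s)$. So $U$ stays in $(0,V)$ if we take
first $t_s$ small and then $n$ large, and the stage produces entropy
$O(t_s)$. A stage of the same kind, with $\zeta$ rising from $0$ to
$1$, is placed before $t=0$. This proves the claim.

Conversely, a smooth positive solution of Eq.~(\ref{eq:fp}) with
$0<U<V$ is itself a plan, with $z=e^\mu$ and $\mathcal C=\Sigma$.
Equation~(\ref{eq:cost}) is thus the finite-height counterpart of the
transport cost $\iint J^2/M\rho$ of Ref.~\cite{aurell}. We need two of
its properties. The sum of two plans is a plan, whose cost is at most
the sum of their costs, because the integrand is convex and homogeneous
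of degree one. Also, at a point where
\begin{equation}
\rho=a_*z,\quad a_*=\frac{1+E^{-1}}{2},\quad J=\pm E^{-1/2}Mz' ,
\label{eq:optimal}
\end{equation}
the cost per unit length and time is
\begin{equation}
\frac{4}{(\sqrt E\mp1)^2}\,\frac{Mz'^2}{z}
=\frac{|J\,(\ln z)'|}{S_\pm} ,
\label{eq:local}
\end{equation}
with $S_+=\sinh^2(V/4)$ and $S_-=\cosh^2(V/4)$. These are the constants
of Eqs.~(\ref{eq:main}) and (\ref{eq:companion}). The upper sign
describes a pump and the lower sign a turbine.

As a first application, we place such a wave in the bottleneck of a
tight memory. Fix $0<\epsilon<\epsilon_V$ and a smooth function $a(x)$
with values in $(1/E,1)$ and $a(0)=a_*$. Put $z_0=1/\!\int a\,\dd x$,
$Y_0=z_0\int aY\dd x$ and
$\epsilon_a=z_0\int_{\chi_L}a\,\dd x>\epsilon_V$. Consider
\begin{gather}
z=z_0+s(t)\,(Y-Y_0),\quad \rho=az,\quad J=\dot s\,G,\nonumber\\
G(x)=\int_{-1/2}^x a\,(Y_0-Y)\,\dd y .
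\label{eq:plan}
\end{gather}
The continuity equation holds, and both $G$ and $Mz'=s\cos\pi x$ vanish
at the walls. The probability of $\chi_L$ is $p=\epsilon_a-sG(0)$, and
$G(0)\to\epsilon_a(1-\epsilon_a)/z_0>0$. We let
$\dot s=\pm E^{-1/2}s/G(0)$ and keep $p$ in $[\epsilon,\epsilon_a)$.
The function $z$ increases across the box, from
$z_L\to z_0p/\epsilon_a$ to $z_R\to z_0(1-p)/(1-\epsilon_a)$. Hence it
stays between two positive constants, and Eq.~(\ref{eq:plan}) is a
plan.

Its cost per unit time has the form $s^2\int K(x)\,\dd x/(Mz)$, where
$K$ is Lipschitz uniformly along the tight limit. Since $\dd x/M$
concentrates at the origin, replacing $K(x)$ by $K(0)\cos\pi x$ causes
a relative error $o(1)$, uniformly in time. At the origin
Eq.~(\ref{eq:optimal}) holds, so that $K(0)=E^{-1/2}/S_\pm$. The cost
per unit time is then $[1+o(1)]\,|\dot p|\ln(z_R/z_L)/S_\pm$. Whatever
the duration, the total cost is at most
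\begin{equation}
\frac{1+o(1)}{S_\pm}\int_\epsilon^{\epsilon_a}\!
\ln\frac{(1-p)\epsilon_a}{p(1-\epsilon_a)}\,\dd p
\;\to\;\frac{d(\epsilon\|\epsilon_a)}{S_\pm} .
\label{eq:total}
\end{equation}
After the tight limit, let $a$ tend to $1/E$ for $x<0$ and to $1$ for
$x>0$. Then $\epsilon_a\to\epsilon_V$, and the density at $p=\epsilon$
tends boundedly to $2\epsilon$ on $\chi_L$ and $2(1-\epsilon)$ on
$\chi_R$.

For erasure, take the upper sign and start from an $s$ so small that
the initial density is static. Nearby densities are static too, so the
initial state of the realization can be prepared at negligible
$\Sigma$. Run the plan until $p$ is just below $\epsilon$, and quench
to $U=0$. Equations~(\ref{eq:work}) and (\ref{eq:total}) complete the
proof of Eq.~(\ref{eq:erase}).

For the engine, take the lower sign. Here the initial state $\rho_R$ is
imposed. Given $\delta>0$, the above limits with $\epsilon$ small
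provide a plan whose initial density is at most $3$ and is within
$\delta$ of $\rho_R$ in $L^1$. Choose a smooth $\nu_0$, constant near
the walls, with $0<\nu_0\leq3$ and mass $m\leq2\delta$, such that the
sum of the two densities exceeds $\rho_R$ by a positive margin. Evolve
$\nu$ according to Eq.~(\ref{eq:optimal}) with the lower sign, which is
a heat equation. By Eq.~(\ref{eq:local}), the cost of this second plan
is the decrease of $\int\nu\ln\nu\,\dd x$ divided by $S_-$, which is at
most $m\ln(3/m)$.

Realize the sum of the two plans, run long enough for the final density
to be static, and return slowly to a uniform density. The resulting
solution has mass $1+m$ and starts from $\rho_R+\omega$, where
$0\leq\omega\leq7$ has mass $m$. By the free energy balance and
Eq.~(\ref{eq:total}), its work is at most
$-\ln2+d(0\|\epsilon_V)/S_-+o(1)$ as $\delta,\epsilon\to0$. For a fixed
protocol the work is linear in the initial density, and by
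Eq.~(\ref{eq:work}) the part due to $\omega$ is at least $-m\ln(7/m)$.
The same protocol therefore extracts from $\rho_R$ at least
$\ln2-d(0\|\epsilon_V)/S_--o(1)$. This completes the proof of
Eq.~(\ref{eq:szilard}). It follows as well that neither prefactor in
Eqs.~(\ref{eq:main}) and (\ref{eq:companion}) can be increased, for any
$V$, since Eqs.~(\ref{eq:tight}) would then be violated.

We turn next to the uniform box, beginning with the upper bounds. Let
$r_1$ be a smooth density, constant near the walls, such that
$0<r_1<2$, the function $r_1-1$ is odd and nonnegative on $\chi_R$, and
the mass in $\chi_L$ is as small as we wish. Let $r(x,t)$ be the
Neumann heat flow from $r_1$, played backward over a long interval. It
starts nearly uniform and ends at $r_1$, and the maximum principle
gives $r\geq1$ on $\chi_R$ throughout. With a suitable playback speed,
$\rho=r$ and $z=r/a_*$ satisfy Eq.~(\ref{eq:optimal}) everywhere, with
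the upper sign. By Eq.~(\ref{eq:local}) the cost is at most
$D(r_1\|1)/S_+$. The initial density is static and
$D(r_1\|1)\leq\ln2$, so that
\begin{equation}
W_{er}(0)\leq\ln2+\frac{\ln2}{\sinh^2(V/4)} .
\label{eq:simple}
\end{equation}
For $E\leq16$ this implies the upper bound in Eq.~(\ref{eq:box1}),
because $\sinh^2(V/2)=4S_+S_-$ and $S_-\leq25/16$.

For $E>16$ it is better to store most of the probability statically and
pump only a remainder $m=8/E$. Let $b$ be a smooth probability density
supported in $\chi_R$, with $\max b$ arbitrarily close to $2$ and
$(1-m)b\leq2$. Choose the playback speed so that
$\partial_tr=-r''/2$, and set
\[
\rho=(1-m)b+mr,\quad J=mr'/2,\quad z=4r .
\]
Then $E\rho-z\geq4r$ and $z-\rho\geq3r/2$, while $EJ+z'=8r'$ and
$|J+z'|\leq17|r'|/4$. The bracket in Eq.~(\ref{eq:cost}) is at most
$28.1\,r'^2/r$, and $\iint r'^2/r\leq2\ln2$. Hence
$\mathcal C\leq39/(E-1)\leq10/\sinh^2(V/2)$. The initial density is
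static, since $(2+m)/m<E$. The final density is at most $\max b$, so
its relative entropy is at most $\ln\max b$. This proves the upper
bound in Eq.~(\ref{eq:box1}).

For the lower bound, take any erasure protocol, put $z=\rho e^U$, and
define $w>0$ by
\[
w^2=24E\int_{\chi_L}x^2\rho\,\dd x .
\]
Since $24x^2$ is a probability density on $\chi_L$, we have
$\min z\leq w^2$, whereas $\max z\geq1$. When $w<1$, there is
consequently a leak:
\[
\sigma\geq\frac4E\int\left[(\sqrt z)'\right]^2\dd x
\geq\frac4E(1-w)^2 .
\]
On the other hand, the Cauchy-Schwarz inequality applied to
$\dd w^2/\dd t=48E\int_{\chi_L}xJ\,\dd x$ gives
$\sigma\geq\dot w^2/24E$. The geometric mean of the two estimates is
$\sigma\geq2(1-w)|\dot w|/(\sqrt{24}\,E)$. Initially $w\geq1$, and
finally $w\leq\sqrt{6E\epsilon}$. For $\epsilon<1/6E$ we conclude that
\begin{equation}
\Sigma\geq\frac{1}{\sqrt{24}}
\left(e^{-V/2}-\sqrt{6\epsilon}\right)^2 .
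\label{eq:leak}
\end{equation}
With Eq.~(\ref{eq:work}), the limit $\epsilon\to0$ completes
Eq.~(\ref{eq:box1}). Of the initial state we used only
$\rho_0\geq1/E$. Equation~(\ref{eq:leak}) thus also holds if the
protocol starts from equilibrium in any double well with values in
$[0,V]$.

To obtain Eq.~(\ref{eq:box2}), fix $\delta>0$ and a finite sum
$F=\sum_kF_k\cos[k\pi(x+\frac12)]$ that lies below the indicator
function of $\chi_L$ and has $F_0\geq\frac12-\delta$. Applying
Eq.~(\ref{eq:mode}) to each cosine shows that every shadow leaves in
$\chi_L$ a probability of at least
$F_0-\tanh(V/2)\sum_{k\geq1}|F_k|$. For small $V$ this exceeds
$\frac12-2\delta$. Equation~(\ref{eq:main}) then gives
$W_{er}(0)\geq-\ln(\frac12+2\delta)/\sinh^2(V/4)$. As $\delta$ is
arbitrary, this matches Eq.~(\ref{eq:simple}) when $V\to0$.

Our last example shows the same constant at work in a Brownian
motor~\cite{reimann,parrondo}. On a ring of unit length, with $M=1$ and
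a constant load $f>0$, the current velocity is $v=-\mu'-f$, and
$\sigma=\langle v^2\rangle$. Because $\rho\alpha\mu'$ is a total
derivative, $\langle\alpha(v+f)\rangle=0$. Therefore
\[
f\langle v\rangle=\langle(1-\alpha)fv-\alpha f^2\rangle
\leq\sinh^2(V/4)\,\sigma .
\]
In a time-periodic state, the input work per period is $\Sigma$ plus
the output $\int f\langle v\rangle\dd t$. The efficiency of any such
motor with $0\leq U\leq V$ is thus at most $\tanh^2(V/4)$. To approach
this value, take a static density $r$ with harmonic mean $\kappa^2<1$,
and set $\rho=r(x-ct)$ and $J=c\rho-(c+f)\kappa^2$, with
$c=f\kappa/(1-\kappa)$. Then $\int v\,\dd x=-f$, so the corresponding
potential is periodic. Up to a constant it equals $-\ln\rho+O(f)$,
which fits in $[0,V]$ for small $f$. One finds
$f\langle v\rangle=f^2\kappa$ and $\sigma=2f^2\kappa^2/(1-\kappa)$,
that is, an efficiency $(1-\kappa)/(1+\kappa)$. When $r$ approaches a
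symmetric square wave of contrast $E$, we have
$\kappa\to1/\cosh(V/2)$, and the efficiency tends to $\tanh^2(V/4)$.

We close with the scope of these results. The error $e^{-V}$ found in
Ref.~\cite{kpv} marks the end of reversible erasure in the memories
considered here. Smaller errors remain accessible, at a surcharge that
is bounded but that no slowing down removes. Our lower bounds survive
any further restriction on the protocol. The matching constructions, in
contrast, use steep and finely structured potentials, and they approach
the optimal values only as limits. The closed forms (\ref{eq:tight})
are proved in the tight limit, where $V$ bounds the controlled
potential and not the fixed bottleneck. For the uniform box we have the
order of the surcharge at all heights and its coefficient as $V\to0$,
but we have not determined the coefficient of $e^{-V}$ at large $V$.
The erasure work is averaged over all trajectories, including the
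failed ones. Finally, Eq.~(\ref{eq:rate}) relies on overdamped motion,
and we make no claim about memories with inertia.

\end{document}
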